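# Bias-aware meta-analysis without normality: sharp thresholds for compatibility and significance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-aware meta-analysis summarizes a collection of studies by two thresholds, the minimum bias for compatibility and the maximum bias for significance. We ask how large these thresholds can validly be if we trust the standard errors of the studies but not the normality of their estimates. This amounts to deciding when a distribution is a mixture of unit-variance distributions with means in a given interval. We characterize all possible distributions of the means, and we find the extremal one by a greedy algorithm. Under heterogeneity, the existing maximum bias for significance is never sharp. For normally distributed estimates, the existing minimum bias for compatibility is sharp if and only if $I^2\le 2/\pi$, and it is too small by an unbounded factor as $I^2\to1$. The sharp thresholds then enclose a nonempty interval whenever the mean is nonzero. We give a confidence set that is valid in finite samples and attains both sharp thresholds in the limit.

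## 1 Introduction to bias-aware meta-analysis

### 1.1 Literature review and critiques

Zou and Ding (2026) proposed bias-aware meta-analysis (BAMA), in which every study has a fixed bias bounded by a sensitivity parameter $b$. Their *maximum bias for significance* is the value of $b$ at which the confidence interval first covers zero; it is related to the b-value of Lin et al. (2026). Their *minimum bias for compatibility* is the value at which a test based on Cochran's $Q$ stops rejecting the model. Armstrong and Kolesár (2021) and Masten and Poirier (2021) studied related quantities in econometrics.

Normality of the study estimates is often doubtful (Jackson and White, 2018). Zou and Ding showed that their interval remains asymptotically valid without it, but did not examine whether their thresholds are then the best possible. The difficulty is that each study may have its own error distribution. An extreme estimate can reflect either a large bias or a skewed error, and only the known variance limits the second explanation.

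Existing results answer parts of the question. Strassen (1965) characterized the distributions of conditional means, with no restriction on conditional variances. Jochmans and Weidner (2024) used the noise variances to recover the distribution of the effects, in a regime where the noise vanishes. The inequality of Bhatia and Davis (2000) and the mean–variance tests of Fan et al. (2025) are the closest results we know. Each gives a necessary condition for compatibility, and neither condition is sufficient.

### 1.2 Our contributions and paper organization

We give necessary and sufficient conditions. First, we characterize every distribution of study effects that is compatible with a given distribution of estimates. Second, given a lower bound on the effects, we construct the compatible distribution with the smallest upper bound. The construction also yields a moment inequality that refutes each smaller upper bound. These results determine the sharp versions of both BAMA thresholds.

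Section 2 reviews BAMA. Section 3 solves the compatibility problem. Section 4 compares the sharp thresholds with the existing ones, and Section 5 treats inference. Section 6 gives examples, and Section 7 concludes. All proofs are in the supplementary materials.

## 2 BAMA: review and critiques

Until Remark 2, the studies have a common known variance, which we scale to one.

**Assumption 1 (BAMA model without normality).** The estimates $\hat\tau_1,\dots,\hat\tau_J$ are independent, with
$$\mathbb E(\hat\tau_j)=\tau+\Delta_j,\qquad \operatorname{Var}(\hat\tau_j)=1,\qquad |\Delta_j|\le b.$$
The target $\tau$ and the biases $\Delta_j$ are fixed and unknown.

This is the equal-variance model of Proposition A.1 in Zou and Ding (2026), without its bound on fourth moments. We require procedures to be valid under Assumption 1. We compare them on data from the following population.

**Assumption 2 (population of estimates).** The estimates are independent draws from a distribution $F$ with mean $\mu$ and variance $1+\sigma_{\rm B}^2$, where $0<\sigma_{\rm B}<\infty$. The support of $F$ is either finite or all of $\mathbb R$.

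The support condition covers empirical distributions and every random-effects model with normal errors. Write $I^2=\sigma_{\rm B}^2/(1+\sigma_{\rm B}^2)$ for the heterogeneity index of Higgins and Thompson (2002).

Fix a level $\zeta\in(0,1/2)$. By the approximations in Theorems 1 and 2 of Zou and Ding (2026) and the law of large numbers, their thresholds satisfy
$$\underline b(\zeta)\xrightarrow{\mathbb P}\sigma_{\rm B},\qquad \overline b(\zeta)\xrightarrow{\mathbb P}|\mu|. \tag{1}$$
They declare a null result when $[\underline b(\zeta),\overline b(\zeta))$ is empty, which happens in the limit whenever $|\mu|<\sigma_{\rm B}$. The limits in (1) use two moments of $F$. Although Assumption 1 also restricts only two moments, we will see that the rest of $F$ is informative.

## 3 Compatibility without normality

### 3.1 Basic framework

A *decomposition* of $F$ is a pair $(X,T)$ with
$$X\sim F,\qquad \mathbb E(X\mid T)=T,\qquad \operatorname{Var}(X\mid T)=1.$$
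Here $X$ is an estimate and $T$ is the effect in its study. Necessarily, $\mathbb E(T)=\mu$ and $\operatorname{Var}(T)=\sigma_{\rm B}^2$. Call $[l,u]$ *compatible* if some decomposition has $l\le T\le u$. Define the *sharp thresholds*
$$\underline b^*=\inf\{b:[\tau-b,\tau+b]\text{ is compatible for some }\tau\},\qquad
\overline b^*=\inf\{b:[-b,b]\text{ is compatible}\}.$$
Theorem 4 will justify the name. We first describe all possible distributions of $T$.

**Theorem 1 (compatible distributions of the effects).** Let $X\sim F$ and $T\sim G$, for any distributions $F$ and $G$ with finite variances. They can be coupled to form a decomposition if and only if $\mathbb E(T)=\mathbb E(X)$, $\operatorname{Var}(T)=\operatorname{Var}(X)-1$, and
$$\mathbb E\{(T-x)(y-T)-1\}_+\le \mathbb E\{(X-x)(y-X)\}_+\quad\text{for all }x<y. \tag{2}$$

A decomposition exists exactly when $(T,T^2+1)$ precedes $(X,X^2)$ in the convex order on the plane. Condition (2) compares only one-dimensional projections. For general planar distributions, such comparisons do not imply the convex order (Koshevoy and Mosler, 1998; Pinelis, 2025; Guéant, 2026). They suffice here because $(X,X^2)$ lies on a convex curve.

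### 3.2 A greedy algorithm for the compatible intervals

Theorem 1 still leaves a search over $G$. We now solve that search.

For $|y-x|>2$, let $r\in(-1,1)$ solve $r+1/r=y-x$. Let $P_{x,y}$ put masses in the ratio $1:r^2$ on $x$ and $y$. It has mean $x+r$ and variance one.

Close the real line into a circle by adding a point at infinity. The *arc from $x$ to $y$* runs rightwards from $x$. It is $[x,y]$ if $x<y$, and $[x,\infty)\cup(-\infty,y]$ if $y<x$.

Fix $l<\mu$. The *sweep from $l$* removes unit-variance pieces from $F$ and labels each piece with its mean.

1. Among measures $\nu\le F$ that are multiples of a distribution with mean $l$ and variance one, take one with the largest mass, possibly zero. Remove it gradually, with label $l$. The remainder then occupies an arc.
2. When the remainder occupies the arc from $x$ to $y$, remove mass in the proportions $P_{x,y}$, with label $x+r$. Move the ends inwards as their mass is used up.

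Stop as soon as the normalized remainder has variance one, in either step. Label it with its mean, and call that mean $u^*(l)$. If the label first reaches or passes the mean of the remainder, or diverges, set $u^*(l)=\infty$. Also set $u^*(l)=\infty$ for $l\ge\mu$.

Lemmas A.2 and A.3 give the details. If $F$ has $n$ atoms, Step 1 is a linear program with two equality constraints, and Step 2 has at most $n$ rounds. If $F$ has full support, Step 2 is a scalar differential equation.

We need two more definitions. Let $\mathcal K(l,u)$ be the set of mixtures of distributions with means in $[l,u]$ and variances *at most* one. A *certificate for* $[l,u]$ is a function
$$f(z)=\inf_i\,c_i\{(z-l_i)(z-u_i)-1\}, \tag{3}$$
where the union of the intervals $[l_i,u_i]$ is a compact interval containing $[l,u]$. The weights $c_i$ are positive, bounded, and bounded away from zero. The intervals may be single points, and there may be infinitely many.

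**Theorem 2 (optimality of the sweep).** Suppose Assumption 2 holds, and let $l\le u$.

(a) The following statements are equivalent:

- (i) $[l,u]$ is compatible;
- (ii) $F\in\mathcal K(l,u)$;
- (iii) $\int f\,dF\le0$ for every certificate $f$ for $[l,u]$;
- (iv) $u\ge u^*(l)$.

(b) If $u^*(l)<\infty$, the label $T^*$ of the sweep gives a decomposition. Every decomposition with $T\ge l$ satisfies $\mathbb E h(T)\ge\mathbb E h(T^*)$ for all $h\in C^3$ with $h'''\ge0$.

By Theorem 2(a), the identified set for the target at bias level $b$ is
$$\{\tau:u^*(\tau-b)\le\tau+b\}.$$
It is unchanged if the reported variances are only upper bounds. By Theorem 2(b), the same $T^*$ solves many other extremal problems. For example, if the estimates are log risk ratios, $\mathbb E\exp(T^*)$ is the sharp lower bound on the mean risk ratio given $T\ge l$.

**Remark 1 (relation to other inequalities and couplings).** With one interval, (3) gives the inequality $\sigma_{\rm B}^2\le(\mu-l)(u-\mu)$ of Bhatia and Davis (2000). With single points and equal weights, it says that the squared distance from $X$ to $[l,u]$ has mean at most one. This fact underlies the tests of Fan et al. (2025).

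Nested two-point distributions appear in the curtain coupling of Beiglböck and Juillet (2016), which is also optimal under a third-derivative condition (Henry-Labordère and Touzi, 2016). They appear in the persuasion problems of Kolotilin et al. (2025) as well. The curtain coupling fixes both marginals. We fix one marginal and the conditional variance.

## 4 Comparing the sharp and the existing thresholds

**Theorem 3 (sharp thresholds).** Suppose Assumption 2 holds.

(a) Both infima are attained, $\sigma_{\rm B}\le\underline b^*\le\overline b^*<\infty$, and
$$\overline b^*\ge(\mu^2+\sigma_{\rm B}^2)^{1/2}.$$
The last inequality is an equality if and only if the sweep from $-(\mu^2+\sigma_{\rm B}^2)^{1/2}$ stops in Step 1.

(b) Let $Y=X-\mu$. Then $\underline b^*=\sigma_{\rm B}$ if and only if
$$\sigma_{\rm B}\le\inf_{\alpha,\gamma\in\mathbb R}\mathbb E|Y-\alpha-\gamma Y^2|.$$
For symmetric $F$, this condition is $\sigma_{\rm B}\le\mathbb E|Y|$.

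(c) If $F$ is normal, then $\underline b^*=\sigma_{\rm B}$ if and only if $I^2\le2/\pi$. As $I^2\to1$,
$$\frac{\underline b^*}{\sigma_{\rm B}}\sim\Big(2\log\frac1{1-I^2}\Big)^{1/2}.$$

(d) If $F$ is normal, then every nonempty identified set is an interval centered at $\mu$. Moreover, $\underline b^*<\overline b^*$ if and only if $\mu\ne0$.

By Theorem 3(a) and (1), the existing maximum bias for significance is always too small under heterogeneity. If $\tau=0$, the biases must account for both the mean and the spread of the effects.

Theorem 3(c) concerns an analyst who does not rely on normality, although the estimates happen to be normal. Up to $I^2\approx64\%$, Cochran's $Q$ gives the best possible limit. Above that value, the shape of $F$ forces additional bias. The required bias is still finite, whereas normal errors would force normal, and hence unbounded, effects.

By Theorem 3(d), the null result that BAMA declares when $0<|\mu|<\sigma_{\rm B}$ is avoidable for normal $F$. There are bias levels at which the model fits and $\tau=0$ is ruled out.

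## 5 Inference without normality

Call a random set $\mathcal C$ of pairs $(\tau,b)$ *valid* if $\mathbb P\{(\tau,b)\in\mathcal C\}\ge1-\zeta$ whenever Assumption 1 holds with $(\tau,b)$. This includes model checks and families of confidence intervals indexed by $b$. The thresholds of $\mathcal C$ are
$$\underline b_{\mathcal C}=\inf\{b:(\tau,b)\in\mathcal C\text{ for some }\tau\},\qquad
\overline b_{\mathcal C}=\inf\{b:(0,b)\in\mathcal C\}.$$

We use a neighborhood of the empirical distribution function $\hat F$, following the idea of Donoho (1988). For distribution functions $F$ and $P$, let
$$d(F,P)^2=\int\Big[\{\sqrt{F(z)}-\sqrt{P(z)}\}^2+\{\sqrt{1-F(z)}-\sqrt{1-P(z)}\}^2\Big]\frac{dz}{\pi(1+z^2)}.$$
This is a metric. Define
$$\hat{\mathcal C}=\{(\tau,b):d(\hat F,P)\le(J\zeta)^{-1/2}\text{ for some }P\in\mathcal K(\tau-b,\tau+b)\}.$$

**Theorem 4 (validity and optimality).** In (b)–(d), suppose Assumption 2 holds.

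(a) $\hat{\mathcal C}$ is valid for every $J$.

(b) For every $J$ and every valid $\mathcal C$, each of the events $\underline b_{\mathcal C}\le\underline b^*$ and $\overline b_{\mathcal C}\le\overline b^*$ has probability at least $1-\zeta$.

(c) As $J\to\infty$, we have $\underline b_{\hat{\mathcal C}}\ge\underline b^*-o_{\mathbb P}(1)$ and $\overline b_{\hat{\mathcal C}}\ge\overline b^*-o_{\mathbb P}(1)$.

(d) If $F$ is normal, the errors in (c) are $O_{\mathbb P}(J^{-1/2})$. This rate is optimal: for some $c>0$, each threshold of every valid set falls short of its sharp value by at least $cJ^{-1/2}$ with probability at least $1/2$.

By Theorem 4(b) and (c), the sharp thresholds are the largest limits that a valid procedure can report.

**Remark 2 (unequal variances).** Part (a) uses only an upper bound on the variances. It therefore holds for arbitrary standard errors $\sigma_j$ if we measure estimates and biases in units of $\max_j\sigma_j$. If the studies fall into finitely many variance groups, each group can be decomposed separately. An interval is then compatible if and only if it is compatible in every group. For normal random effects and normal errors, the condition in Theorem 3(c) becomes $\sigma_{\rm B}^2/(\sigma_{\rm B}^2+\min_j\sigma_j^2)\le2/\pi$.

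## 6 Examples

First, let $F$ put masses $(1/4,1/2,1/4)$ on $(-3/2,1,7/2)$. Then $\mu=1$ and $\sigma_{\rm B}=(17/8)^{1/2}\approx1.46$, so the existing interval is empty in the limit.

Consider the sweep from $l=-1$. Step 1 removes mass $5/16$ in the proportions $(4/5,1/5,0)$. Step 2 removes mass $1/2$ in the proportions $(0,4/5,1/5)$, with label $3/2$. The remainder has proportions $(0,1/5,4/5)$, variance one, and mean $u^*(-1)=3$.

Unit-variance distributions on these atoms have means within $[-1.3,-1]\cup[0.5,1.5]\cup[3,3.3]$. Since $2\sigma_{\rm B}>2.8$, every decomposition uses both outer intervals. Hence $[\underline b^*,\overline b^*)=[2,3)$. The incompatible interval $[-1/2,5/2]$ satisfies both inequalities in Remark 1.

Second, the two analyses in Zou and Ding (2026) have $Q=15.215$ on 7 degrees of freedom and $Q=228.409$ on 14. The estimates of $I^2$ are $0.54$ and $0.94$, on opposite sides of $2/\pi$. An equal-variance normal population matching the second analysis has $\sigma_{\rm B}\approx3.9$. The certificate $(|z-\mu|-5.4)_+^2-1$ has positive mean there, so $\underline b^*>5.4$. This is a population calculation and not a confidence statement about those trials.

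## 7 Conclusion and future work

We have determined what the distribution of the estimates and their standard errors imply about the range of the study effects. In practice, an empty BAMA interval need not mean that the data lack evidence, and a large $I^2$ warns that $Q$ may understate the bias.

Three limitations remain. The radius of $\hat{\mathcal C}$ comes from Markov's inequality and is conservative for small $J$. We prove optimality of the sweep only for finite or full support. Finally, a known bound on the fourth moments of the errors could raise the sharp thresholds, and we have not determined by how much.

---

# Supplementary Materials

Appendix A.1 contains lemmas on certificates and constructs the sweep. Appendices A.2–A.4 prove the results of Sections 3–5, respectively.

## A Proofs

### A.1 Lemmas

Define
$$q_{t,\kappa}(z)=\kappa\{(z-t)^2-1\}-(z-t).$$
If $Z$ has mean $m$ and variance $V$, then
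$$\mathbb E\{(Z-l)(Z-u)-1\}=V-1+(m-l)(m-u), \tag{A.1}$$
$$\mathbb E\,q_{t,\kappa}(Z)=\kappa\{V-1+(m-t)^2\}-(m-t). \tag{A.2}$$

Write $\kappa=r/(1-r^2)$ with $|r|<1$, and put $x=t-r$ and $y=t+1/r$, where $y=\infty$ if $r=0$. For $r\ne0$, we have $q_{t,\kappa}(z)=\kappa(z-x)(z-y)$. In all cases, $q_{t,\kappa}$ is negative inside the arc from $x$ to $y$, zero at its finite ends, and positive outside.

Suppose this arc shrinks continuously, with $x$ finite and $|y-x|>2$. The relation $r+1/r=y-x$ shows that $r$ is continuous and nondecreasing, including when $y$ passes through infinity. Hence $\kappa$ is nondecreasing and $t=x+r$ is strictly increasing.

Lemma A.1 collects the properties of certificates.

**Lemma A.1.** Let $f$ be a certificate for $[l,u]$ with all $[l_i,u_i]\subset[-K,K]$ and all $c_i\le K$.

(a) $\int f\,dP\le0$ for every $P\in\mathcal K(l,u)$.

(b) $\{f<0\}$ is a nonempty bounded open interval.

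(c) If $\int f\,dF>0$, then $d(F,\cdot)$ is bounded away from zero on $\mathcal K(l,u)$.

(d) If $F$ has a finite fifth moment, then $\int f\,dF\le C\,d(F,P)$ for every $P\in\mathcal K(l,u)$, where $C$ depends only on $F$ and $K$.

*Proof.* Each component of $P$ has its mean in some $[l_i,u_i]$. Bounding $f$ by the corresponding quadratic and applying (A.1) proves (a). The $i$th quadratic is negative on an open interval that contains $[l_i,u_i]$ and lies in $[-K-1,K+1]$. The union of these intervals is connected, which proves (b).

The function $f$ is locally Lipschitz, with $|f'(z)|\le2K(K+|z|)$. It is nonincreasing left of $-K$, nondecreasing right of $K$, and tends to infinity at both ends. By (a) and integration by parts,
$$\int f\,dF\le\int f'(z)\{P(z)-F(z)\}\,dz. \tag{A.3}$$
Let $e(z)\ge0$ be the square root of the bracket in the definition of $d$. Then $|P-F|\le2e$. For (c), choose $N$ so that $\min(f,N)$ has positive mean under $F$. This function also satisfies (A.3), and its derivative is bounded with compact support. The Cauchy–Schwarz inequality proves (c).

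For (d), use $P-F\le2e\sqrt{1-F}$ right of $K$, and $F-P\le2e\sqrt F$ left of $-K$. The Cauchy–Schwarz inequality bounds (A.3) by $C\,d(F,P)$, because $\int(1+z^4)\min\{F(z),1-F(z)\}\,dz<\infty$. ∎

We next construct the sweep under Assumption 2. Let $R$ be the current remainder, with mass $p$, normalized mean $m$, and normalized variance $V$. Removing a piece with label $t$ leaves
$$M=\int(z-t)\,dR,\qquad H=\int\{(z-t)^2-1\}\,dR$$
unchanged, and
$$p(m-t)=M,\qquad p^2(V-1)=pH-M^2. \tag{A.4}$$
Thus, if removal at a fixed label starts with $m>t$ and $V>1$, then $m>t$ persists, and $V$ reaches one before $p$ reaches zero.

**Lemma A.2.** If the sweep stops in Step 1, then $u^*(l)=\mu+\sigma_{\rm B}^2/(\mu-l)$. Otherwise, there are $a>l$ and $\kappa_0$ with $1+\kappa_0(a-l)>0$ such that $\nu$ is concentrated on $\{q_{a,\kappa_0}\ge0\}$ and $F-\nu$ on $\{q_{a,\kappa_0}\le0\}$.

*Proof.* If $V=1$, then (A.4) gives $m=l+H/M$, which is the first claim.

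Step 1 maximizes $\int\rho\,dF$ over $0\le\rho\le1$, subject to
$$\int\rho(z)(z-l)\,dF=\int\rho(z)\{(z-l)^2-1\}\,dF=0.$$
A maximizer exists, and there is a function $q(z)=1+\alpha(z-l)+\gamma\{(z-l)^2-1\}$ such that $\rho=1$ on $\{q>0\}$ and $\rho=0$ on $\{q<0\}$, almost everywhere. For finite support, this is linear programming duality. For full support, it is the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1), which requires $(0,0)$ to be interior to the set of attainable constraint values. That holds because every nonzero combination of the two constraint functions takes both signs.

Let $g=q+\gamma$, so that $g(l)=1$. The remainder has $m>l$ and $V>1$, and its mean of $q$ is $g(m)+\gamma(V-1)\le0$. This inequality is strict if $\gamma=0$, since $q$ then has at most one zero. Hence $g(m)<0$ if $\gamma\ge0$. If $\gamma<0$, then $g$ tends to $-\infty$.

In either case, $g$ has a first zero $a>l$, and $g'(a)<0$. With $\kappa_0=\gamma/|g'(a)|$, we have $q=|g'(a)|\,q_{a,\kappa_0}$. Finally, $g(l)>0$ gives $1+\kappa_0(a-l)>0$. ∎

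A *stage* is any moment of Step 2. At a stage, let $a'$ be the current label. Let $(X,T^*)$ be a draw from $F$ together with its label, where the remainder has the provisional label $\infty$.

**Lemma A.3.** At every stage, there is a nondecreasing function $\kappa$ on $[a,a']$, with $\kappa(a)=\kappa_0$, such that $q_t=q_{t,\kappa(t)}$ almost surely satisfies, for all $t\in[a,a']$,
$$q_t(X)\le0\ \text{ if }t\le T^*,\qquad q_t(X)\ge0\ \text{ if }t\ge T^*. \tag{A.5}$$
Step 2 has one of three outcomes:

- (I) it reaches a stage with $V=1$, $m>a'$, and $\kappa(a')(m-a')\le1$, where the last inequality is strict for full support;
- (II) it reaches a stage with $V>1$ and $m\le a'$;
- (III) it has stages with $V>1$ and arbitrarily large $a'$.

*Proof.* We construct a continuously shrinking family of arcs, starting from $\{q_{a,\kappa_0}\le0\}$, such that mass with label $t$ is taken from the ends of the arc of $q_t$. Nestedness and Lemma A.2 then give (A.5).

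*Finite support.* In each round, let $x$ and $y$ be the first and last remaining atoms along the previous arc. The atom $x$ is reached before infinity. Otherwise, the remainder would lie in the left half-line of the previous arc. That half-line lies below the previous label, contradicting (A.4). For the initial arc, it lies below $l$ because $q(l)=1-\gamma>0$ when $\gamma<0$.

We also have $|y-x|>2$. If $y<x$, the distance between the ends has not decreased. If $x\le y$, the claim follows from $V>1$. We connect successive arcs by moving their ends continuously. Each round stops the sweep or exhausts an atom, so (I) or (II) occurs. In (I), (A.4) gives $m>a'$, and (A.2) and (A.5) give the last inequality.

*Full support.* The quantile function $\xi$ of $F$ is continuous on $(0,1)$. Extend it with period one, setting $\xi(1)=\infty$. The remainder after Step 1 is the image under $\xi$ of Lebesgue measure on some $[\beta_0,\beta_1]$, with $0<\beta_0<1$.

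Put $x=\xi\{\beta(s)\}$ and $y=\xi(\beta_1-s)$. Define Step 2 by
$$\beta'(s)=r^{-2},\qquad \beta(0)=\beta_0,$$
where $r+1/r=y-x$. This removes mass $r^{-2}ds$ at $x$ and $ds$ at $y$, as required.

Where $\beta<1$ and $|y-x|>2$, the right side is continuous in $\beta$ for almost every $s$. It is at most $(y-x)^2$, which has a locally integrable bound because $F$ has finite variance. Carathéodory's existence theorem therefore gives a local solution. Continue it while $V>1$ and $a'<m$.

If $\beta\to1$, we have (III). Otherwise, the limiting arc contains $(x,x+2)$, so the remainder has positive mass in the interior of the arc. Since $V\ge1$, the limiting ends satisfy $|y-x|>2$. The solution thus extends unless $V=1$ or (II) holds. If $V=1$, then $m\ge a'$, and the mean of $q_{a'}$ under the remainder is strictly negative. By (A.2), (I) holds with strict inequalities. ∎

Lemma A.4 is an instance of variation diminishing (Karlin, 1968). Note that $f(\cdot-\delta)$ is a certificate for the interval shifted by $\delta$.

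**Lemma A.4.** Let $F=N(\mu,v)$, let $f$ be as in Lemma A.1, and put $\Psi(\delta)=\int f(z-\delta)\,dF(z)$. For $\delta_1<0<\delta_2$, there are $\lambda_1,\lambda_2>0$ with
$$\Psi(0)<\lambda_1\Psi(\delta_1)+\lambda_2\Psi(\delta_2).$$
The $\lambda_i$ stay bounded when $K$ and the $\delta_i$ do.

*Proof.* We have $\Psi(\delta)=\int fL_\delta\,dF$, where $L_\delta(z)=\exp\{-\delta(z-\mu)/v-\delta^2/(2v)\}$. Write $\{f<0\}=(z_1,z_2)$. Since $L_{\delta_1}$ increases and $L_{\delta_2}$ decreases, some positive combination $L=\lambda_1L_{\delta_1}+\lambda_2L_{\delta_2}$ equals one at both $z_1$ and $z_2$. By strict convexity, $L-1$ is negative between these points and positive outside. Hence $\int f(L-1)\,dF>0$. Finally, $\lambda_i\le1/L_{\delta_i}(z_1)$. ∎

### A.2 Compatibility without normality

**Proof of Theorem 1.** Necessity follows from (A.1) and the conditional Jensen inequality.

For sufficiency, we use the theorem of Strassen (1965). If integrable random vectors satisfy $\mathbb E\varphi(U)\le\mathbb E\varphi(W)$ for all convex $\varphi$, then they can be coupled so that $\mathbb E(W\mid U)=U$. Take $U=(T,T^2+1)$ and $W=(X,X^2)$.

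By monotone convergence, it suffices to consider $\varphi(z,w)=\max_kA_k(z,w)$ for finitely many affine functions $A_k$. After a small perturbation, their coefficients of $w$ are distinct. Let $A_0$ have the largest one. Choose $z_1<\dots<z_n$, with $n\ge3$, to include all crossings of the quadratics $A_k(z,z^2)$.

Let $\Pi$ be the polygon with vertices $(z_i,z_i^2)$. The region $\{w\ge z^2\}$ consists of $\Pi$ and one cap beyond each side. Each cap is the convex hull of its part of the parabola, on which a single $A_k$ is maximal. The set $\{\varphi=A_k\}$ is convex, so $\varphi=A_k$ on the whole cap. On the unbounded cap, $\varphi=A_0$.

Let $\psi=\varphi$ on the caps. On $\Pi$, let $\psi$ be the largest convex function that agrees with $\varphi$ at the vertices. It is affine on the triangles of some triangulation of $\Pi$ by diagonals. The two definitions agree on the sides, and $\psi\ge\varphi$, with equality on the parabola.

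The function $\psi$ bends convexly across each diagonal. It also does so across each side, because $\psi\ge\varphi\ge A_k$ on the triangle adjoining a cap where $\psi=A_k$.

For a side or diagonal with ends at $z=x$ and $z=y$, put $\ell_{x,y}(z,w)=(x+y)z-xy-w$. This function vanishes on the chord and is positive below it. The affine piece of $\psi$ below the chord therefore equals the piece above it plus $\lambda_{x,y}\ell_{x,y}$, with $\lambda_{x,y}\ge0$. Descending vertically from the unbounded cap gives
$$\psi=A_0+\sum\lambda_{x,y}(\ell_{x,y})_+\quad\text{on }\{w\ge z^2\}.$$
The two moment conditions and (2) now imply
$$\mathbb E\varphi(U)\le\mathbb E\psi(U)\le\mathbb E\psi(W)=\mathbb E\varphi(W).\qquad∎$$

**Proof of Theorem 2(a).** If $u^*(l)<\infty$, every piece of the sweep has variance one and a mean equal to its label, which lies in $[l,u^*(l)]$. So (iv) implies (i). Clearly (i) implies (ii), and Lemma A.1(a) shows that (ii) implies (iii).

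It remains to find a certificate with positive mean when $u<u^*(l)$. We may increase $u$, because a certificate for a larger interval is also one for $[l,u]$.

If $l\ge\mu$ or the sweep stops in Step 1, take $f(z)=(z-l)(z-u)-1$. By (A.1) and Lemma A.2,
$$\int f\,dF=\sigma_{\rm B}^2-(\mu-l)(u-\mu)>0. \tag{A.6}$$

Otherwise, consider a stage and a value $u>a'$ with $\kappa(a')(u-a')<1$. Define the positive weights
$$c(t)=\exp\Big\{2\int_a^t\kappa(s)\,ds\Big\},\qquad c_-=\frac1{1+\kappa_0(a-l)},\qquad c_+=\frac{c(a')}{1-\kappa(a')(u-a')}.$$
Let $f$ be the minimum of
$$\begin{aligned}
f_-(z)&=c_-\{(z-l)(z-a)-1\},\\
f_t(z)&=c(t)\{(z-t)^2-1\},\qquad a\le t\le a',\\
f_+(z)&=c_+\{(z-a')(z-u)-1\}.
\end{aligned}$$
This is a certificate for $[l,u]$. Direct calculation gives
$$f_a-f_-=c_-(a-l)\,q_a,\qquad \partial_tf_t=2c(t)\,q_t,\qquad f_+-f_{a'}=c_+(u-a')\,q_{a'}.$$

By (A.5), the values of these functions at $X$, taken in order, decrease up to the label of $X$ and increase afterwards. Hence $f(X)=f_-(X)$ on the piece from Step 1, $f(X)=f_{T^*}(X)$ on the pieces from Step 2, and $f(X)=f_+(X)$ on the remainder. By (A.1), all removed pieces contribute zero, so
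$$\int f\,dF=c_+\,p\,\{V-1+(m-a')(m-u)\}. \tag{A.7}$$

In outcome (I), every $u\in(a',m)$ is allowed and makes (A.7) positive, and $m=u^*(l)$. In outcome (II), (A.2) and (A.5) give $\kappa(a')\le0$. Every $u>a'$ is then allowed and makes (A.7) positive. In outcome (III), take $a'$ arbitrarily large and $u$ slightly above it. This proves (a). ∎

We record a consequence. Suppose $F$ has full support and $u^*(l)<\infty$. By (A.6), (A.7), and the strict inequality in (I), there are $c,\eta_0>0$ and certificates $f^{(u)}$ for $[l,u]$, with a common bound $K$, such that
$$\int f^{(u)}\,dF\ge c\{u^*(l)-u\}\quad\text{for }u^*(l)-\eta_0\le u\le u^*(l). \tag{A.8}$$

**Proof of Theorem 2(b).** Write $u^*=u^*(l)$, $S(t)=\mathbb E(T-t)_+^2$, and $S^*(t)=\mathbb E(T^*-t)_+^2$. The difference $D=S-S^*$ is continuously differentiable. Since $T$ and $T^*$ share two moments, Taylor's formula gives
$$\mathbb Eh(T)-\mathbb Eh(T^*)=\tfrac12\int_l^\infty h'''(t)D(t)\,dt.$$
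It suffices to show that $D\ge0$ on $[l,u^*]$. Suppose first that the sweep enters Step 2.

For $t\in[a,a']$, (A.2) gives $\mathbb E\{q_t(X)1(T>t)\}=\kappa(t)S(t)+S'(t)/2$. By (A.5), $T^*$ minimizes the left side, so
$$D'+2\kappa D\ge0\quad\text{on }[a,a']. \tag{A.9}$$
For $t\in(l,a]$, we have $\mathbb E(t-T)_+^2\le(t-l)\mathbb E(t-T)_+$, with equality for $T^*$. Since $D(t)=\mathbb E(t-T^*)_+^2-\mathbb E(t-T)_+^2$,
$$(t-l)D'(t)\le2D(t)\quad\text{on }(l,a]. \tag{A.10}$$

At $t=a$, these two inequalities give $\{1+\kappa_0(a-l)\}D(a)\ge0$, so $D(a)\ge0$. By (A.10), $D(t)/(t-l)^2$ is nonincreasing on $(l,a]$. By (A.9), $c(t)D(t)$ is nondecreasing on $[a,a']$. Hence $D\ge0$ on $[l,a']$.

On $[a',u^*]$, we have $S^*(t)=p(u^*-t)^2$. Combining (A.9) with $\kappa(a')(u^*-a')\le1$ gives
$$S(a')\ge S^*(a')>0,\qquad S'(a')\ge-\frac{2S(a')}{u^*-a'}.$$
If the sweep stops in Step 1, the same inequalities hold with $a'=l$, because $D(l)=D'(l)=0$.

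The function $\sqrt S$ is convex, as the $L^2$ norm of a nonnegative convex function of $t$. Its tangent at $a'$ gives
$$\sqrt{S(t)}\ge\sqrt{S(a')}\,\frac{u^*-t}{u^*-a'}\ge\sqrt{S^*(t)}\quad\text{on }[a',u^*].\qquad∎$$

### A.3 The sharp thresholds

**Proof of Theorem 3.** We begin with a sufficient condition. For $k>0$, the interval $[-b,b]$ is compatible if
$$b\ge k+1\quad\text{and}\quad\mathbb E\{(|X|+k)^2\,1(|X|>b)\}\le\mathbb P(|X|\le k). \tag{A.11}$$
To see this, pair the mass at each $y$ outside $[-b,b]$ with $(|y|+k)^2$ times as much mass, drawn proportionally from $[-k,k]$. Each resulting two-point distribution has variance at most one and a mean in $[-k-1/2,k+1/2]$. The unused mass is a mixture of point masses in $[-b,b]$. So $F\in\mathcal K(-b,b)$, and Theorem 2(a) applies.

(a) Condition (A.11) holds for suitable $k$ and all large $b$, so $\overline b^*<\infty$. For attainment, take decompositions $(X,T_n)$ along a minimizing sequence. Their intervals contain $\mu$, so the $T_n$ are uniformly bounded, and a subsequence converges in distribution. For bounded continuous $g$, the identities
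$$\mathbb E\{(X-T_n)g(T_n)\}=\mathbb E[\{(X-T_n)^2-1\}g(T_n)]=0$$
pass to the limit by uniform integrability. The limit is therefore a decomposition.

If $|T-\tau|\le b$, then $b^2\ge\mathbb E(T-\tau)^2=(\mu-\tau)^2+\sigma_{\rm B}^2$, with equality only if $T\in\{\tau-b,\tau+b\}$. This proves the inequalities. By (A.4), a decomposition with two labels, the smaller being $l$, exists exactly when the sweep from $l$ stops in Step 1. For $l=-(\mu^2+\sigma_{\rm B}^2)^{1/2}$, Lemma A.2 shows that the other label is $-l$. This proves (a).

(b) By the equality case above, $\underline b^*=\sigma_{\rm B}$ if and only if some decomposition has $T=\mu\pm\sigma_{\rm B}$ with equal probabilities. Write $\mathbb P(T=\mu+\sigma_{\rm B}\mid X)=\{1+\rho(X)\}/2$, with $|\rho|\le1$. The conditions for a decomposition become
$$\mathbb E(\rho)=\mathbb E(\rho Y^2)=0,\qquad \mathbb E(\rho Y)=\sigma_{\rm B}.$$
By the Hahn–Banach theorem, the maximum of $\mathbb E(\rho Y)$ under the first two constraints is the $L^1$ distance from $Y$ to the span of $1$ and $Y^2$. Scaling $\rho$ gives all smaller positive values. For symmetric $F$, averaging over $\pm Y$ shows that $\mathbb E|Y-\alpha-\gamma Y^2|\ge\mathbb E|Y|$. This proves (b).

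(c) Put $v=1+\sigma_{\rm B}^2=1/(1-I^2)$. Since $\mathbb E|Y|=(2v/\pi)^{1/2}$, the first claim follows from (b).

For the second claim, take $\mu=0$. By the first part of (d), proved below, it suffices to consider intervals $[-b,b]$. Fix $\epsilon\in(0,1)$. For large $v$, (A.11) holds with $k=\sqrt v$ and $b^2=(2+\epsilon)v\log v$. If instead $b^2=(2-\epsilon)v\log v$, then
$$\mathbb E(|X|-b)_+^2\ge v\,\mathbb P(|X|>b+\sqrt v)\to\infty.$$
The certificate $(|z|-b)_+^2-1$ then has positive mean. Hence $\underline b^*\sim(2v\log v)^{1/2}$, which proves (c).

(d) Fix $b$. Suppose the intervals centered at $\tau_1$ and $\tau_2$ are compatible, and let $\tau_1<\tau<\tau_2$. By Lemma A.4, every certificate for the interval centered at $\tau$ has negative mean. By Theorem 2(a), that interval is compatible. The identified set is therefore an interval, and it is symmetric about $\mu$ because $F$ is.

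Let $B=\underline b^*$. Then $[\mu-B,\mu+B]$ is compatible, so $\overline b^*=B$ if $\mu=0$. Minimality of $B$ gives
$$u^*(\mu-B)=\mu+B. \tag{A.12}$$
By (A.8), some certificate for this interval has $\Psi(0)\ge0$. For each $\delta>0$, Lemma A.4 shows that $\Psi(\delta)$ or $\Psi(-\delta)$ is positive. By symmetry, neither $\mu+\delta$ nor $\mu-\delta$ is in the identified set at level $B$. If $\mu\ne0$, then $[-B,B]$ is incompatible, and attainment gives $\overline b^*>B$. ∎

### A.4 Inference without normality

**Proof of Theorem 4.** (a) Under Assumption 1, the average $\bar F$ of the $J$ distribution functions belongs to $\mathcal K(\tau-b,\tau+b)$. The bracket in $d(\hat F,\bar F)^2$ is at most $(\hat F-\bar F)^2/\{\bar F(1-\bar F)\}$, and it vanishes almost surely where $\bar F\in\{0,1\}$. Independence and concavity give $\operatorname{Var}\{\hat F(z)\}\le\bar F(z)\{1-\bar F(z)\}/J$. Hence $\mathbb E\,d(\hat F,\bar F)^2\le1/J$, and Markov's inequality proves (a).

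(b) If $[\tau-b,\tau+b]$ is compatible, generate the data from independent copies $(X_j,T_j)$ of a corresponding decomposition. Given the $T_j$, Assumption 1 holds with $(\tau,b)$. So $\mathcal C$ contains $(\tau,b)$ with probability at least $1-\zeta$. Applying this to the pairs that attain the sharp thresholds proves (b).

(c) The calculation in (a) gives $\epsilon_J=d(\hat F,F)+(J\zeta)^{-1/2}=O_{\mathbb P}(J^{-1/2})$. If $(\tau,b)\in\hat{\mathcal C}$, then
$$d(F,P)\le\epsilon_J\quad\text{for some }P\in\mathcal K(\tau-b,\tau+b). \tag{A.13}$$
Fix $b<b'<\underline b^*$. Since the sets $\mathcal K$ are nested in $b$, it suffices to bound the distance from $F$ to $\mathcal K(\tau-b,\tau+b)$ away from zero, uniformly in $\tau$.

Each $P$ in this set has $\int(z-\tau)^2dP\le1+b^2$, so Chebyshev's inequality gives such a bound for large $|\tau|$. For the remaining $\tau$, the interval $[\tau-b,\tau+b]$ lies in one of finitely many intervals of length $2b'$. These are incompatible, so Theorem 2(a) and Lemma A.1(c) apply. The same two results apply to $[-b,b]$ for $b<\overline b^*$. This proves (c).

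(d) By the proof of (c), we need only consider bounded $\tau$ and values of $b$ within $\eta_0$ below the sharp threshold. By (A.13) and Lemma A.1(d), it suffices to find certificates for $[\tau-b,\tau+b]$, with a common bound $K$, whose means are at least a constant times the shortfall in $b$.

For $B=\underline b^*$, (A.8) and (A.12) give a certificate for $[\mu-B,\mu+b]$ with mean at least $c(B-b)$. It is also a certificate for $[\mu-b,\mu+b]$. For $\delta=|\tau-\mu|>0$, Lemma A.4 shows that one of its shifts by $\pm\delta$ has mean at least $c'(B-b)$. Reflecting about $\mu$ if necessary gives the required certificate.

For $B=\overline b^*$, assume $\mu\ge0$ by reflection. Suppose $u^*(-B)=B-2\eta$ with $\eta>0$. The identified set at level $B-\eta$ then contains $-\eta$. By Theorem 3(d), it contains zero, contradicting the definition of $B$. So $u^*(-B)=B$, and (A.8) gives the required certificate for $[-b,b]\subset[-B,b]$.

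For optimality, let $(\tau,b)$ attain either sharp threshold, and let $F_\eta$ be the distribution of $(1-\eta)X$. It belongs to $\mathcal K\{(1-\eta)(\tau-b),(1-\eta)(\tau+b)\}$, and its variance exceeds one for small $\eta$. By Theorem 2(a) and the proof of (b), every valid set contains $(1-\eta)(\tau,b)$ with probability at least $1-\zeta$ under $F_\eta$.

The Kullback–Leibler divergence between the normal distributions $F_\eta$ and $F$ is $O(\eta^2)$. Take $\eta=c''J^{-1/2}$ with $c''$ small. By Pinsker's inequality, the two sampling distributions are within $1/2-\zeta$ in total variation. The same event thus has probability at least $1/2$ under $F$. Since $b\ge\sigma_{\rm B}>0$, this proves (d). ∎
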